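# The Exact Price of Privacy in Event Detection with Colluding Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tests two composite hypotheses using $K$ sensors with correlated measurements. It may collude with up to $L$ sensors, and the information it gains about the other sensors' measurements must be sublinear in the observation length $t$. We determine the optimal error exponents, both for one-shot protocols and for protocols with unlimited interaction over private links. When the type-II error is only required to vanish, a one-shot protocol can exploit the individual marginals and the joint distribution of one least favorable group of $K-L$ sensors, and nothing more. Interaction adds exactly one more disjoint group if $L\ge K/2$, and the whole joint distribution if $L<K/2$. We also find the entire region of exponent pairs, and we allow arbitrary collusion patterns. The optimal protocols use only zero-modulo-sum obfuscation, take at most two rounds, have polynomial length, and leak $O(\log t)$ bits. The matching converse covers all protocols that leak $o(t)$ bits, under a full-support condition on the hypotheses.

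**Index Terms.** Event detection, error exponents, collusion, secure aggregation, information leakage.

## I. Introduction

Sensors that pool their measurements can detect an event from the correlations between them. Sensors that keep their measurements private seem to be limited to statistics that each can compute alone, such as its marginal type. This paper determines how much of the correlation private sensors can use, as a function of who may collude with the fusion center.

### A. Error exponents

With all measurements in one place, Hoeffding's test on the joint type gives the optimal error exponents [2]. Communication constraints were introduced in [3], [4]. At zero communication rate, and for distributions with full support, only the marginal types are useful [4]–[6].

Wang and Wong [1] studied a privacy constraint instead. Their hypotheses concern the diameter of the $K$ marginal distributions. They showed that a test on marginal types attains the centralized type-I exponent, and that a zero-modulo-sum (ZMS) protocol implements it against up to $K-2$ colluding sensors. They concluded that privacy costs nothing in that exponent, and noted that tests on the joint type are much harder to protect. Their argument relies on hypotheses that are defined by marginals. It does not tell us what privacy costs when the event also changes the correlations.

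### B. Privacy protection

Exponents under a leakage constraint on one remote observer are studied in [7], [8]. Two-party private testing with oblivious transfer is treated in [9], [10], and [10] shows that revealing only the decision is in general impossible without such a resource. Kurri et al. [11] hide the data distribution from a server by means of a key unknown to it, and name collusion as a direction for future work.

Secure computation settles one case. Interacting sensors can privately evaluate any test if a majority is honest [12], or more generally if no two possible coalitions cover the network [13]. Otherwise, essentially the only privately computable Boolean functions are parities of local functions [14]. In a one-shot protocol, even one colluder can re-evaluate the test on inputs of its choice [15]. Additive randomized encodings [16], [17] compute general functions from a single sum, but are subject to this attack too. These results concern the evaluation of a given function. They do not say which test should be evaluated, or what exponent is then attainable.

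### C. Certifying a sample with zero-modulo sums

For simple hypotheses $p^0,p^1$ and vanishing type-II error, our answer is

$$\alpha^*=\min_r D(r\|p^0).$$

The minimum is over joint distributions $r$ that have the individual marginals of $p^1$ and also agree with $p^1$ on the following sets.

| Protocols | $r$ agrees with $p^1$ on |
|---|---|
| one-shot | some set of $K-L$ sensors |
| interactive, $L\ge K/2$ | some two disjoint sets of $K-L$ sensors |
| interactive, $L<K/2$ | all $K$ sensors |

So privacy does have a price in general. On the other hand, correlations remain useful even against the $K-2$ colluders of [1]. Theorem 5 gives the general result, including the tradeoff between the two exponents.

In our protocol, the sensors disclose their measurements at $O(\log t)$ random time slots. Such a sample is misleading too often to support an error exponent. They therefore also certify, with negligible error, that the sample is representative on *some* possible set of honest sensors. The true honest set almost always satisfies this condition by itself. The certificate is built so that this fact erases everything else in the sum.

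In the converse, we move sensors into the coalition one at a time. At each step we change their dependence on the remaining sensors while keeping the decision fixed.

Several ingredients are known. Adding random row combinations to solve a distributed linear system is taken from [18], and expressing branching programs in linear algebra goes back to span programs [19]. The converse builds on the partition and re-evaluation arguments of [14], [15]. Lemmas 11 and 12 are forms of hypercontractivity [20] and reverse hypercontractivity [21], the latter proved by Marton's sequential coupling [22]. The last step is a change of measure as in [23]. We include proofs of all of these.

## II. Notation and Assumptions

### A. Basic Notation

Let $\mathcal K=\{1,\dots,K\}$ and let $\mathcal X$ be a finite alphabet. Sensor $k$ holds $X_k\in\mathcal X^t$, and $X=(X_1,\dots,X_K)$. The $K$ measurements in one time slot form a *column*. Subscripts such as $\mathcal A\subseteq\mathcal K$, $\le j$ and $>j$ select sensors, for both variables and distributions. We write $p^{\otimes t}$ for the law of $t$ i.i.d. columns with distribution $p$, and $q$ for the joint type of the columns of $X$.

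Logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm. We use Pinsker's inequality and the $\chi^2$ bound in the form

$$\tfrac12\|a-b\|^2\le D(a\|b)\le \frac{2\|a-b\|^2}{\min_x b(x)}.\tag{1}$$

For any set $\mathcal U$ of distributions, the method of types [24, Ch. 11] gives

$$\Pr\nolimits_p(q\in\mathcal U)\le (t+1)^{|\mathcal X|^K}2^{-t\inf_{r\in\mathcal U}D(r\|p)}.\tag{2}$$

### B. Protocols

The fusion center holds a random variable $U_0$, and sensor $k$ holds $U_k$. These are independent of $X$. For each $t$, all variables take finitely many values.

In a **one-shot protocol**, $U_0,\dots,U_K$ have an arbitrary joint distribution, so a trusted key dealer is allowed. Sensor $k$ sends one public message $M_k$, a function of $(X_k,U_k)$. The decision is a function of $(U_0,M_{\mathcal K})$.

In an **interactive protocol**, $U_0,\dots,U_K$ are mutually independent. Every two parties share a private link, and they may communicate for any finite number of rounds. Each message is a function of its sender's measurements, randomness and previously received messages. The decision is a function of $U_0$ and the messages received by the fusion center.

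In [1], the private links that carry the masks are realized by public-key encryption. Here they are ideal, and the attacker is computationally unbounded.

### C. Threat Model

Let $\mathfrak H$ be a family of nonempty subsets of $\mathcal K$ that contains $\mathcal K$ and is closed under taking supersets. Its members are the possible honest sets. The case of at most $L$ colluders is $\mathfrak H=\{\mathcal H:|\mathcal H|\ge K-L\}$.

When $\mathcal H$ is honest, the attacker consists of the fusion center and the sensors in $\mathcal H^c$. These parties follow the protocol. Their view $V_{\mathcal H}$ consists of their measurements, their randomness and the messages they receive.

## III. Event Detection

### A. Problem Formulation

Under hypothesis $\theta\in\{0,1\}$, the columns are i.i.d. with an unknown distribution in a nonempty compact set $\mathcal P_\theta$. The following assumption is used only in the converse.

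**Assumption 1.** Each $\mathcal P_\theta$ is the closure of its members that have full support.

As in [1], the worst-case error probabilities are

$$\mu_t=\max_{p\in\mathcal P_0}\Pr\nolimits_p(\text{decide }1),\qquad \lambda_t=\max_{p\in\mathcal P_1}\Pr\nolimits_p(\text{decide }0).$$

**Definition 2.** The *leakage* of a protocol when $X\sim m^{\otimes t}$ is

$$\ell_t(m)=\max_{\mathcal H\in\mathfrak H} I(X_{\mathcal H};V_{\mathcal H}\mid X_{\mathcal H^c}).$$

A sequence of protocols is *private* if $\ell_t(m)=o(t)$ for every distribution $m$.

This definition protects the raw measurements. It is weak, so our converse also applies to stricter requirements. For example, the protocol of [1] with ideal links meets it, since it depends on $X$ only through the marginal types.

**Definition 3.** An exponent $\alpha$ is *achievable* if some private sequence of protocols has $\liminf -\frac1t\log\mu_t\ge\alpha$ and $\lambda_t\to0$. A pair $(\alpha,\beta)$ of positive numbers is *achievable* if, in addition, $\liminf-\frac1t\log\lambda_t\ge\beta$.

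### B. Error Exponents

**Definition 4.** A *pattern* is a collection of disjoint sets of sensors, called blocks, of the following form.

- For one-shot protocols, the patterns are $\{\mathcal H\}$ with $\mathcal H\in\mathfrak H$.
- For interactive protocols, the patterns are $\{\mathcal K\}$ and the pairs $\{\mathcal H,\mathcal H'\}$ of disjoint members of $\mathfrak H$.

We write $r\sim m$ if $r_k=m_k$ for every sensor $k$, and $r_{\mathcal B}=m_{\mathcal B}$ for every block $\mathcal B$ of some pattern.

This relation is reflexive, symmetric and closed, but in general not transitive. Define

$$\Delta_\theta(r)=\min_{p\in\mathcal P_\theta}D(r\|p),\qquad \tilde\Delta_\theta(m)=\min_{r\sim m}\Delta_\theta(r).$$

The minima exist by lower semicontinuity, and may be infinite.

**Theorem 5.** *Under Assumption 1, the following statements hold for one-shot and for interactive protocols, each with its own relation $\sim$.*

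*(i) The supremum of the achievable exponents is*
$$\alpha^*=\min_{m\in\mathcal P_1}\tilde\Delta_0(m).$$
*No larger exponent is possible even if we require only $\limsup\lambda_t<1$, and $\ell_t(m)=o(t)$ only for $m\in\mathcal P_1$.*

*(ii) A pair $(\alpha,\beta)$ is achievable if and only if*
$$\beta\le\inf\{\tilde\Delta_1(m):\ \tilde\Delta_0(m)<\alpha\}.\tag{3}$$

*(iii) Every $\alpha<\alpha^*$, and every pair strictly below an achievable pair in both coordinates, is attained with no dealer, with communication polynomial in $t$, and with leakage $O(\log t)$ for every law of $X$. After a setup that does not depend on $X$, the interactive protocol uses two rounds.*

These are the centralized formulas with $\Delta_\theta$ replaced by $\tilde\Delta_\theta$. Achievability is proved in Sections IV and V-A, and the converse in Sections V-B to V-D.

The protocols in (iii) disclose the marginal types and a short sample, so they do not hide the distribution. In the following case nothing needs to be disclosed beyond the hypothesis, and the exponent is the same.

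**Corollary 6.** *Let $\mathcal P_\theta=\{p^\theta\}$ with full support. Suppose every $\mathcal H\in\mathfrak H$ contains a sensor $k$ with $p^0_k\ne p^1_k$. Then every $\alpha<\alpha^*$ is attained by a protocol in which $V_{\mathcal H}$ can be simulated from $\theta$ and $X_{\mathcal H^c}$ alone. The joint law of $X$ and the view changes by an exponentially small amount in total variation.*

### C. Examples

*Hypotheses defined by marginals.* In the $K$-sample problem of [1], $r\sim m\in\mathcal P_1$ implies $r\in\mathcal P_1$. So $\alpha^*$ is the centralized exponent, in agreement with [1].

*A common signal.* Let $p^1$ be exchangeable with full support, and let $p^0$ be the product of its marginals. The marginal types then give exponent zero. Put $\kappa_j=D(p^1_{\le j}\|p^0_{\le j})$. With the blocks fixed, $D(r\|p^0)$ is smallest when the blocks and the remaining sensors are independent. Against $L$ colluders we therefore have

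$$\alpha^*_{\text{one-shot}}=\kappa_{K-L},\qquad \alpha^*_{\text{interactive}}=\begin{cases}\kappa_K,&L<K/2,\\ 2\kappa_{K-L},&L\ge K/2.\end{cases}$$

For four sensors that observe a uniform bit through independent binary symmetric channels with crossover probability $0.1$, the values in bits are as follows.

| $L$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| one-shot | 1.20 | 0.73 | 0.32 | 0 |
| interactive | 1.20 | 1.20 | 0.64 | 0 |

*A jump at $\beta=0$.* Part (i) involves one step of $\sim$, while (3) involves two steps, $r^0\sim m\sim r^1$. Consider one-shot protocols with $L\ge K/2$. Any $r^0,r^1$ with equal individual marginals are two steps apart: choose disjoint honest sets $\mathcal H,\mathcal H'$, and let $m$ be the product of $r^0_{\mathcal H}$, $r^1_{\mathcal H'}$ and the remaining marginals. In the common-signal example, no pair of positive exponents is then achievable, although $\alpha^*=\kappa_{K-L}$ can be positive.

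## IV. Privacy Preserving Protocol

### A. ZMS Sums and Kernel Tests

We work over a field $\mathbb F$ with $2^{t^2}$ elements. A *ZMS sum* is the primitive of [1], applied to matrices. During setup, each sensor $k$ privately sends an independent uniform $R_{k,l}$ to each sensor $l\ne k$, and sets $R_{k,k}=-\sum_{l\ne k}R_{k,l}$. Sensor $l$ later sends its summand plus the mask $\sum_kR_{k,l}$ to a designated receiver, who adds the messages. Every sum uses fresh masks.

**Lemma 7.** *The attacker's view of a ZMS sum can be simulated exactly from its own summands and, if it controls the receiver, the sum of the honest summands.*

*Proof.* Fix $h\in\mathcal H$. The attacker does not see $R_{h,k}$ for $k\in\mathcal H\setminus\{h\}$. This variable enters only the masks of $k$ and $h$, with opposite signs. So, given the attacker's setup data, the honest masks are uniform subject to their sum. That sum is minus the sum of the attacker's masks. ∎

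In a *kernel test* of dimension $n$, each sensor $k$ holds a subspace $N_k\subseteq\mathbb F^n$, determined by its own data and public information. The test *fires* if $\bigcap_kN_k\neq\{0\}$. It is *owned by* $\mathcal A$ if $N_k=\mathbb F^n$ for all $k\notin\mathcal A$.

Suppose $s\le \mathrm{poly}(t)$ time slots have been chosen publicly, possibly with repetition. Let $\hat q$ be the joint type of the columns in those slots.

**Lemma 8.**

*(a) Any Boolean function of $(q_{\mathcal A},\hat q_{\mathcal A})$ has a kernel test, owned by $\mathcal A$, of dimension polynomial in $t$.*

*(b) If each $k\in\mathcal A$ holds an $n\times n$ matrix $Z_k$, the event that $\sum_kZ_k$ is singular has a kernel test, owned by $\mathcal A$, of dimension $(|\mathcal A|+1)n$.*

*(c) The direct sum of tests is a test for their OR, and it is owned by $\mathcal A$ if they all are. The tensor product of tests is a test for their AND. Moreover, for every nonempty $\mathcal B\subseteq \mathcal K$,*
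$$\bigcap_{k\in\mathcal B}\bigotimes_iN^i_k=\bigotimes_i\bigcap_{k\in\mathcal B}N^i_k.\tag{4}$$

The proof is in Appendix A. To *encode* a test, sensor $k$ draws an $n\times n$ matrix $E_k$ whose rows are i.i.d. uniform on $N_k^\perp$.

**Lemma 9.**

*(a) If the test fires, then $\sum_kE_k$ is singular. Otherwise this sum is uniform, and it is singular with probability at most $1/(|\mathbb F|-1)$.*

*(b) Suppose the test is an AND, and one of its factors is owned by a subset of $\mathcal H$ and does not fire. Then $\sum_{k\in\mathcal H}E_k$ is uniform.*

*Proof.* For any nonempty $\mathcal B$, the rows of $\sum_{k\in\mathcal B}E_k$ are i.i.d. uniform on $\sum_{k\in\mathcal B}N_k^\perp=(\bigcap_{k\in\mathcal B}N_k)^\perp$. A uniform matrix is singular with probability at most $\sum_{i\ge1}|\mathbb F|^{-i}$. This gives (a). In (b), one factor on the right of (4) is $\{0\}$ for $\mathcal B=\mathcal H$, so the whole intersection is $\{0\}$. ∎

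Part (b) is the source of privacy. The other factors may involve the colluders in any way.

### B. Privacy-preserving Protocol

Fix $\delta>0$ and a set $\mathcal U_0$ of distributions, both chosen in Section IV-C. Let

$$s=\lceil 2\delta^{-2}(|\mathcal X|^K+2\ln t)\rceil .$$

Call $\mathcal A\subseteq\mathcal K$ *representative* if $\|\hat q_{\mathcal A}-q_{\mathcal A}\|\le\delta$. Call the sample *certified* if all blocks of some pattern are representative.

*Phase 1 (setup).* The sensors exchange the ZMS masks. The fusion center draws $s$ time slots independently and uniformly, and announces them.

*Phase 2 (interactive protocol only).* For each $\mathcal G\in\mathfrak H$, put

$$\mathfrak C_{\mathcal G}=\{\mathcal A\in\mathfrak H:\mathcal A\cap\mathcal G=\emptyset\}\cup\{\mathcal K\},\qquad F_{\mathcal G}=\bigwedge_{\mathcal A\in\mathfrak C_{\mathcal G}}[\mathcal A\text{ is not representative}].$$

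Every sensor $k$ encodes $F_{\mathcal G}$ as $E^{\mathcal G}_k$ and splits it into uniformly random additive shares $E^{\mathcal G}_{k,l}$, $l\in\mathcal G$. Through a ZMS sum, sensor $l\in\mathcal G$ receives $Z^{\mathcal G}_l=\sum_kE^{\mathcal G}_{k,l}$. The members of $\mathcal G$ now hold additive shares of $Z^{\mathcal G}=\sum_kE_k^{\mathcal G}$.

*Phase 3.* Define the test

$$F=\begin{cases}\displaystyle\bigwedge_{\mathcal G\in\mathfrak H}[\mathcal G\text{ is not representative}]&\text{(one-shot)},\\[3mm] \displaystyle\bigwedge_{\mathcal G\in\mathfrak H}\big([\mathcal G\text{ is not representative}]\vee[Z^{\mathcal G}\text{ is singular}]\big)&\text{(interactive)},\end{cases}$$

and let $F'=F\wedge[q\in\mathcal U_0]$. By Lemma 8, the factor indexed by $\mathcal G$ is owned by $\mathcal G$. Each sensor sends its marginal type and its $s$ sampled measurements to the fusion center. The sensors also deliver the summed encodings of $F$ and $F'$ by ZMS sums. The fusion center regards a test as fired when its sum is singular.

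The number of factors does not depend on $t$, so all dimensions and message lengths are polynomial in $t$.

Call it an *accident* if some test does not fire but its summed encoding is singular. By Lemma 9(a), accidents have probability at most $(2^K+2)/(2^{t^2}-1)$, which affects no exponent.

When there is no accident, $F$ fires exactly when the sample is not certified. For one-shot protocols this is the definition. For interactive protocols, $F$ fails to fire exactly when some $\mathcal G\in\mathfrak H$ and some $\mathcal A\in\mathfrak C_{\mathcal G}$ are both representative. This says that the pattern $\{\mathcal G,\mathcal A\}$ or the pattern $\{\mathcal K\}$ is representative.

Finally, fix any value of $X$. Hoeffding's inequality and a union bound over subsets of $\mathcal X^K$ give

$$\Pr(\|\hat q-q\|>\delta)\le2^{|\mathcal X|^K}e^{-s\delta^2/2}\le t^{-2}.\tag{5}$$

If $\|\hat q-q\|\le\delta$, then every set is representative.

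### C. Detection Performance

*The exponent in Theorem 5(i).* Here $F'$ is not needed. The fusion center decides 1 if all of the following hold:

- $F$ does not fire;
- $\|\hat q_k-q_k\|\le\delta$ for every $k$;
- $\|\hat q-m\|\le2\delta$ for some $m\in\mathcal P_1$.

By (2) and (5), $\lambda_t\to0$.

Without an accident, decision 1 implies $q\in\mathcal R_\delta$. Here $\mathcal R_\delta$ is the set of $r$ that are within $3\delta$ of some $m\in\mathcal P_1$ on every single sensor and on every block of some pattern. By (2), the exponent $\min_{\mathcal R_\delta}\Delta_0$ is attained.

As $\delta\downarrow0$, the compact sets $\mathcal R_\delta$ decrease to $\{r:r\sim m\text{ for some }m\in\mathcal P_1\}$. By lower semicontinuity, their minima tend to $\alpha^*$.

*The pairs in Theorem 5(ii).* Suppose (3) holds, and let $\alpha'<\alpha$ and $\beta'<\beta$. Define the compact sets

$$\mathcal U_0=\{r:\Delta_0(r)\le\alpha'\},\qquad\mathcal U_1=\{r:\Delta_1(r)\le\beta'\}.$$

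By (3), there is no chain $r^0\sim m\sim r^1$ with $r^0\in\mathcal U_0$ and $r^1\in\mathcal U_1$. In particular, the two sets are disjoint.

Say that $r$ is *$\delta$-compatible* with $g$ if $\|r_{\mathcal B}-g_{\mathcal B}\|\le\delta$ for all blocks of some pattern. We claim that, for small $\delta$, no $r^0\in\mathcal U_0$ and $r^1\in\mathcal U_1$ with equal individual marginals are $\delta$-compatible with the same $g$.

If the claim fails, compactness gives such $r^0,r^1,g$ with $\delta=0$. Let $\mathcal S$ be the union of the blocks of the two patterns, and put

$$m=g_{\mathcal S}\times\prod_{k\notin\mathcal S}r^0_k .$$

Then $m$ agrees with each $r^\theta$ on the blocks of its pattern. For $k\in\mathcal S$, the marginal $m_k=g_k$ equals one of $r^0_k,r^1_k$, and hence both. So $r^0\sim m\sim r^1$, a contradiction.

Fix $\delta$ as in the claim. The decision rule has two cases.

- If $F$ fires, decide 0 exactly when $F'$ fires.
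- Otherwise, decide 0 exactly when some $r\in\mathcal U_0$ has the announced marginals and is $\delta$-compatible with $\hat q$.

Assume there is no accident. In the first case the decision is 0 exactly when $q\in\mathcal U_0$. In the second case $q$ is $\delta$-compatible with $\hat q$. So the decision is 0 if $q\in\mathcal U_0$, and by the claim it is 1 if $q\in\mathcal U_1$. By (2), the exponents $(\alpha',\beta')$ are attained.

Proposition 10 below bounds the leakage by $O(\log t)$, uniformly over the law of $X$. Letting $(\alpha',\beta')$ increase to $(\alpha,\beta)$ slowly enough with $t$ then attains $(\alpha,\beta)$ with leakage $o(t)$.

## V. Privacy Analysis

### A. Privacy of the Protocol

Let $\Lambda$ consist of the sampled slots, the sampled columns and the marginal types.

**Proposition 10.** *For each $\mathcal H\in\mathfrak H$ there is a simulator with input $(X_{\mathcal H^c},\Lambda)$ such that the following holds. For every value of $X$ and of the slots that makes all sets representative, its output is within total variation distance $1/(|\mathbb F|-1)$ of $V_{\mathcal H}$. Consequently, $I(X_{\mathcal H};V_{\mathcal H}\mid X_{\mathcal H^c})=O(\log t)$ for every law of $X$.*

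*Proof.* The simulator runs the colluders according to the protocol. It applies Lemma 7 with each sum of honest summands replaced by an independent uniform matrix. We check that the true sums have this law.

In the one-shot protocol, the factor of $F$ and $F'$ indexed by $\mathcal H$ is owned by $\mathcal H$ and does not fire. By Lemma 9(b), both honest sums are uniform. They are independent because the encodings use fresh randomness.

In Phase 2 of the interactive protocol, the attacker obtains $\sum_{k\in\mathcal H}E^{\mathcal G}_{k,l}$ for each $\mathcal G$ and each $l\in\mathcal G\setminus\mathcal H$. There are two cases.

- If $\mathcal G$ meets $\mathcal H$, the attacker misses at least one share of each honest encoding. The sums it sees are independent and uniform.
- If $\mathcal G$ is disjoint from $\mathcal H$, then $\mathcal H\in\mathfrak C_{\mathcal G}$. By Lemma 9(b), $\sum_{k\in\mathcal H}E^{\mathcal G}_k$ is uniform, so its shares are again independent and uniform.

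Different $\mathcal G$ use independent randomness, so Phase 2 is simulated exactly.

The test $F_{\mathcal H}$ does not fire, so $Z^{\mathcal H}$ is nonsingular except with probability $1/(|\mathbb F|-1)$. Condition on any outcome of Phases 1 and 2 in which it is nonsingular. The factor of $F$ and $F'$ indexed by $\mathcal H$ then does not fire, and both honest sums in Phase 3 are independent and uniform. This proves the first assertion.

By (5), we can couple $V_{\mathcal H}$ with the simulated view $V'$, given $X$ and the slots, so that they differ with probability at most $2t^{-2}$. The variable $V'$ is independent of $X$ given $(X_{\mathcal H^c},\Lambda)$. Revealing $V'$ and the indicator of $V'\ne V_{\mathcal H}$ gives

$$I(X_{\mathcal H};V_{\mathcal H}\mid X_{\mathcal H^c},\Lambda)\le1+2t^{-2}\cdot tK\log|\mathcal X| .$$

The slots are independent of $X$, so

$$I(X_{\mathcal H};\Lambda\mid X_{\mathcal H^c})\le sK\log|\mathcal X|+K|\mathcal X|\log(t+1).$$

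Adding the two bounds completes the proof. ∎

This finishes the achievability parts of Theorem 5.

*Proof of Corollary 6.* Take no sample, and call $\mathcal A$ representative if $q_{\mathcal A}$ is within $\delta$ of $p^0_{\mathcal A}$ or of $p^1_{\mathcal A}$. Choose $2\delta$ smaller than every nonzero $\|p^0_k-p^1_k\|$. Instead of its type, sensor $k$ announces only whether $\|q_k-p^1_k\|\le\delta$. The fusion center decides 1 if every sensor says yes and $F$ does not fire.

Under hypothesis $\theta$, we have $\|q-p^\theta\|\le\delta$ except with exponentially small probability. In that event the announced bits are determined by $\theta$, and all sets are representative. The simulator above therefore applies, and $\lambda_t\to0$.

If every sensor says yes, then $q_{\mathcal H}$ is not within $\delta$ of $p^0_{\mathcal H}$ for any $\mathcal H\in\mathfrak H$. So, barring an accident, decision 1 implies $q\in\mathcal R_\delta$. The exponent follows as in Section IV-C. ∎

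### B. Useful Lemmas

In the next two lemmas, $(\mathcal A,\mathcal B)$ is a partition of $\mathcal K$ into two nonempty sets. The constants do not depend on $t$. Proofs are in Appendix B.

**Lemma 11.** *If $m$ has full support, there is a constant $C$ such that, for $X\sim m^{\otimes t}$ and any jointly distributed $T$,*
$$I(X;T)\le C\,[\,I(X_{\mathcal A};T\mid X_{\mathcal B})+I(X_{\mathcal B};T\mid X_{\mathcal A})\,].$$

**Lemma 12.** *If $\pi$ has full support, there is a constant $C$ such that any laws $\nu_{\mathcal A}$ of $X_{\mathcal A}$ and $\nu_{\mathcal B}$ of $X_{\mathcal B}$ have a coupling $\nu$ with*
$$D(\nu\|\pi^{\otimes t})\le C\,[\,D(\nu_{\mathcal A}\|\pi_{\mathcal A}^{\otimes t})+D(\nu_{\mathcal B}\|\pi_{\mathcal B}^{\otimes t})\,].$$

### C. Transferring a Decision

The converse rests on the following statement about arbitrary protocols.

**Proposition 13.** *Let $m,r,p$ have full support, with $r\sim m$. Consider protocols with $\ell_t(m)=o(t)$, and let $b\in\{0,1\}$. If $\Pr_m(\text{decide }b)\ge c>0$ along a subsequence, then along that subsequence*
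$$\Pr\nolimits_p(\text{decide }b)\ge2^{-tD(r\|p)-o(t)}.$$

*Proof.* Let $W$ be the channel from $X$ to the decision. We first construct a joint law $\rho$ of $X$ and a decision such that

$$\rho(\text{decide }b)=\Pr\nolimits_m(\text{decide }b),\qquad D(\rho\|r^{\otimes t}W)=o(t).\tag{6}$$

If the pattern witnessing $r\sim m$ is $\{\mathcal K\}$, then $r=m$ and the true law will do. Assume from now on that it is not.

**Step 1: a chain of cuts.** Relabel the sensors so that one block is $\{J+1,\dots,K\}$.

For a one-shot protocol, put $j_0=1$ and

$$T_j=(U_0,U_{\le j},M_{>j}).$$

For an interactive protocol, let the other block be $\{1,\dots,j_0\}$. Let $T_j$ consist of $U_0$, all messages to or from the fusion center, and all messages between $\{1,\dots,j\}$ and $\{j+1,\dots,K\}$.

In both cases $j$ ranges over $j_0,\dots,J$, and

$$r_{\le j_0}=m_{\le j_0},\qquad r_{>J}=m_{>J},\qquad r_k=m_k\ \text{ for all }k.$$

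Write $W_j(\tau|x)=\Pr(T_j=\tau\mid X=x)$. We need four facts.

- **(F1)** The decision is a function of $(X_{\le j},T_j)$.
- **(F2)** $W_j(\tau|x)=f_j(\tau,x_{\le j})\,g_j(\tau,x_{>j})$ for some nonnegative functions $f_j,g_j$.
- **(F3)** For $j<J$, the law of $T_{j+1}$ given $(T_j,X)$ depends only on $(T_j,X_{>j})$.
- **(F4)** $I(X;T_j)=o(t)$ when $X\sim m^{\otimes t}$.

Consider first a one-shot protocol. The missing messages $M_{\le j}$ are determined by $(X_{\le j},U_{\le j})$, which gives (F1). The pair $(T_j,T_{j+1})$ is a function of $X_{>j}$ and the keys. This gives (F2) with $f_j=1$, (F3), and $I(X_{\le j};T_j\mid X_{>j})=0$. The set $\{j+1,\dots,K\}$ is in $\mathfrak H$, and $T_j$ is part of the corresponding view. Lemma 11 now gives (F4).

Consider next an interactive protocol. Fact (F1) is immediate. Say that a group of parties *agrees with* $\tau$ if, when fed the incoming messages recorded in $\tau$, it produces the outgoing messages recorded there. By induction on the rounds, $T_j=\tau$ exactly when $U_0$ has its recorded value, and the fusion center and the two sides of the cut each agree with $\tau$.

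Since the $U_k$ are independent, this proves (F2). It also shows that the law of $U_{>j}$ given $(T_j,X)$ depends only on $(T_j,X_{>j})$. As $T_{j+1}$ is a function of $(T_j,X_{>j},U_{>j})$, (F3) follows. Both sides of the cut contain a block, so both are in $\mathfrak H$, and $T_j$ is a function of either corresponding view. Lemma 11 gives (F4).

**Step 2: an invariant.** Define column distributions $\pi_{j_0-1}=m$, $\pi_J=r$, and

$$\pi_j(a)=r_{\le j+1}(a_{\le j+1})\;m(a_{>j+1}\mid a_{j+1}),\qquad j_0\le j<J.$$

They have full support. For each $j_0\le j\le J$, both $\pi_{j-1}$ and $\pi_j$ have marginals $r_{\le j}$ and $m_{>j}$ on the two sides of cut $j$.

The *true execution* is the one with $X\sim m^{\otimes t}$. Call a law $\sigma$ of $(X,T_j)$, indexed by $t$, *$(j,\pi)$-good* if it has the following properties.

- **(a)** $(X_{>j},T_j)$ has the same law as in the true execution.
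- **(b)** The decision given by (F1) equals $b$ with the same probability as in the true execution.
- **(c)** $A(\sigma):=\mathbb E_\sigma\, D(\sigma_{X|T_j}\|\pi^{\otimes t})$ is finite and $o(t)$.
- **(d)** $B(\sigma):=D(\sigma\|\pi^{\otimes t}W_j)$ is finite and $o(t)$.

By (F4), the true law of $(X,T_{j_0})$ is $(j_0,\pi_{j_0-1})$-good.

**Step 3: recoupling across a cut.** From a $(j,\pi_{j-1})$-good law $\sigma$ we construct a $(j,\pi_j)$-good law $\nu$.

Keep the law of $T_j$. For each value $\tau$, couple the conditional laws of $X_{\le j}$ and $X_{>j}$ under $\sigma$ by Lemma 12, with target $\pi_j$. The laws of $(X_{\le j},T_j)$ and $(X_{>j},T_j)$ do not change, so (a) and (b) persist.

Since $\pi_{j-1}$ and $\pi_j$ agree on each side of the cut, data processing gives $A(\nu)\le2CA(\sigma)$. By (F2),

$$B(\sigma)-A(\sigma)=\mathbb E_\sigma\big[\log\sigma(T_j)-\log f_j(T_j,X_{\le j})-\log g_j(T_j,X_{>j})\big].$$

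Each term on the right is finite and has the same expectation under $\nu$. Hence $B(\nu)-A(\nu)=B(\sigma)-A(\sigma)$, and $B(\nu)\le A(\nu)+B(\sigma)=o(t)$.

**Step 4: advancing the cut.** For $j<J$, from a $(j,\pi_j)$-good law $\nu$ we construct a $(j+1,\pi_j)$-good law $\sigma$.

Append $T_{j+1}$ using the conditional law in (F3), and then discard $T_j$. This is well defined, because (d) implies $W_j(T_j|X)>0$ almost surely.

By (a) and (F3), the triple $(X_{>j},T_j,T_{j+1})$ has its true law, which gives (a) for $\sigma$. Every value of $(X,T_j,T_{j+1})$ that occurs also occurs in some run of the protocol. So the two expressions (F1) for the decision coincide, which gives (b). Property (d) follows from data processing.

For (c), recall that $\pi_j$ has marginal $m_{>j}$. The chain rule gives

$$A(\sigma)=I(X_{>j};T_{j+1})+\mathbb E\,D\big(\sigma_{X_{\le j}|X_{>j},T_{j+1}}\,\big\|\,\pi_j^{\otimes t}(\cdot\mid X_{>j})\big).$$

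The mutual information is that of the true execution, so it is $o(t)$ by (F4). By convexity, the second term can only increase if we also condition on $T_j$. By (F3), the conditioning on $T_{j+1}$ can then be dropped. What remains is one term in the chain-rule expansion of $A(\nu)$, so it is at most $A(\nu)=o(t)$.

Alternating Steps 3 and 4 at most $K$ times yields a $(J,r)$-good law. Mapping $(X,T_J)$ to $X$ and the decision gives a law $\rho$ satisfying (6).

**Step 5: change of measure.** Let $\rho'$ be $\rho$ conditioned on decision $b$. Splitting the divergence in (6) according to the decision gives

$$D(\rho'\|r^{\otimes t}W)\le\frac{D(\rho\|r^{\otimes t}W)+1}{c}=o(t).$$

Let $\bar\rho$ be the average of the $t$ column distributions under $\rho'$. By the chain rule and convexity, $tD(\bar\rho\|r)\le D(\rho'\|r^{\otimes t}W)$, so $\bar\rho\to r$. Since $\rho'$ is supported on decision $b$,

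$$-\log\Pr\nolimits_p(\text{decide }b)\le D(\rho'\|p^{\otimes t}W)=D(\rho'\|r^{\otimes t}W)+t\sum_a\bar\rho(a)\log\frac{r(a)}{p(a)}.$$

The right side is $tD(r\|p)+o(t)$. ∎

### D. Proof of the Converse in Theorem 5

*Part (i).* We may assume $\alpha^*<\infty$. Choose $m\in\mathcal P_1$, $r\sim m$ and $p\in\mathcal P_0$ with $D(r\|p)=\alpha^*$, and let $\eta>0$.

By Assumption 1, some $p'\in\mathcal P_0$ with full support has $D(r\|p')<\alpha^*+\eta$. Also choose $m'\in\mathcal P_1$ with full support close to $m$.

The blocks of the pattern and the remaining single sensors partition $\mathcal K$. Pass each part $\mathcal B$ of a column drawn from $r$ through the channel given by a maximal coupling of $m_{\mathcal B}$ and $m'_{\mathcal B}$. Then mix the resulting distribution with a small multiple of $m'$. This gives $r'\sim m'$ with full support, as close to $r$ as we wish. By continuity of $D(\cdot\|p')$, we may assume $D(r'\|p')<\alpha^*+2\eta$.

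If $\limsup\lambda_t<1$ and $\ell_t(m')=o(t)$, Proposition 13 with $b=1$ gives

$$\mu_t\ge2^{-t(\alpha^*+2\eta)-o(t)}.$$

Letting $\eta\to0$ proves the bound.

*Part (ii).* Suppose (3) fails. Then there are $r^0\sim m\sim r^1$ and $p^\theta\in\mathcal P_\theta$ with

$$D(r^0\|p^0)<\alpha,\qquad D(r^1\|p^1)<\beta.$$

By Assumption 1 we may take $p^0,p^1$ with full support. Now mix each of $m,r^0,r^1$ with the same small multiple of the uniform distribution. This gives them full support and preserves both relations and both strict inequalities.

For any private sequence of protocols, some decision $b$ has probability at least $1/2$ under $m$ for infinitely many $t$. If $b=1$, Proposition 13 applied to $(m,r^0,p^0)$ shows that the exponent of $\mu_t$ is less than $\alpha$. If $b=0$, the same proposition applied to $(m,r^1,p^1)$ shows that the exponent of $\lambda_t$ is less than $\beta$. So $(\alpha,\beta)$ is not achievable. ∎

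## VI. Conclusion

We have determined the error exponents of private event detection for every collusion pattern, with and without interaction. Privacy is free for the $K$-sample exponent of [1] because those hypotheses depend only on marginals. In general, its price is the gap between $\Delta_\theta$ and $\tilde\Delta_\theta$. ZMS obfuscation suffices to attain the optimum. A key dealer does not improve the one-shot exponents, and more than two rounds do not improve the interactive ones.

The result concerns honest-but-curious parties and information-theoretic leakage. The converse does not restrict protocols that are only computationally private. The degree of our polynomial message length grows quickly with $K$ and $|\mathcal X|$, so the protocols establish the limit but are not yet practical. We have not determined the best exponents when the distribution within a composite hypothesis must also be hidden.

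## Appendix A: Proof of Lemma 8

(a) Read the measurements of $\mathcal A$ column by column. Remember the part of the current column read so far and two count vectors: one for all completed columns, and one weighted by their multiplicities in the sample. This is a layered deterministic branching program of polynomial size. Each nonterminal node reads one measurement and has one outgoing edge per symbol. Each terminal node is marked true or false.

Consider assignments of elements of $\mathbb F$ to the edges. For $k\in\mathcal A$, let $N_k$ consist of the assignments with the following properties.

- Inflow equals outflow at every node other than the root and the terminals.
- Edges entering false terminals carry zero.
- An edge leaving a node that reads a measurement of sensor $k$ carries zero unless its symbol is that measurement.

In $\bigcap_{k\in\mathcal A}N_k$, each node has at most one outgoing edge that may be nonzero. By induction on the layers, an assignment in the intersection is constant on the computation path and zero elsewhere. A nonzero one exists exactly when the path ends at a true terminal.

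(b) Use vectors $(u,(w_l)_{l\in\mathcal A})$ with $u,w_l\in\mathbb F^n$. For $k\in\mathcal A$, define $N_k$ by $w_k=Z_ku$ and $\sum_lw_l=0$. A nonzero vector lies in every $N_k$ exactly when $\sum_kZ_k$ has a nonzero kernel.

(c) Intersections of direct sums are taken summand by summand, which gives the OR. For subspaces $N,N'$ of one space, choose a basis containing bases of $N$, $N'$ and $N\cap N'$. Do the same for subspaces $\bar N,\bar N'$ of a second space. The product basis shows that

$$(N\otimes\bar N)\cap(N'\otimes\bar N')=(N\cap N')\otimes(\bar N\cap\bar N').$$

Induction gives (4). A tensor product is nonzero exactly when all its factors are, which gives the AND. ∎

## Appendix B: Proofs of Useful Lemmas

### A. Proof of Lemma 11

First consider a single column with law $a$. Let $\Pi_{\mathcal A}$ be the kernel that resamples the $\mathcal A$ part from $m$ given the $\mathcal B$ part, and define $\Pi_{\mathcal B}$ likewise. The kernel $\Pi=\Pi_{\mathcal A}\Pi_{\mathcal B}$ preserves $m$ and has positive entries. Hence $\|a\Pi-m\|\le(1-\epsilon)\|a-m\|$ for some $\epsilon>0$ depending only on $m$. It follows that

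$$\epsilon\|a-m\|\le\|a-a\Pi\|\le\|a-a\Pi_{\mathcal A}\|+\|a-a\Pi_{\mathcal B}\|.$$

By (1), there is a constant $C\ge1$ with

$$D(a\|m)\le C\,[\,D(a\|a\Pi_{\mathcal A})+D(a\|a\Pi_{\mathcal B})\,].$$

By the chain rule, the bracket equals $2D(a\|m)-D(a_{\mathcal A}\|m_{\mathcal A})-D(a_{\mathcal B}\|m_{\mathcal B})$. Therefore

$$D(a_{\mathcal A}\|m_{\mathcal A})+D(a_{\mathcal B}\|m_{\mathcal B})\le(2-1/C)\,D(a\|m).\tag{7}$$

Now let $\nu$ be a law on $t$ columns. Expand $D(\nu_{\mathcal A}\|m_{\mathcal A}^{\otimes t})$ and $D(\nu_{\mathcal B}\|m_{\mathcal B}^{\otimes t})$ by the chain rule. By convexity, each term can only increase if we condition on the previous columns of all sensors. Applying (7) to each conditional column law shows that (7) also holds for $\nu$ and $m^{\otimes t}$, with the same constant.

Apply this to the law of $X$ given $T$, and average over $T$. We obtain

$$I(X_{\mathcal A};T)+I(X_{\mathcal B};T)\le(2-1/C)\,I(X;T).$$

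Subtracting both sides from $2I(X;T)$ gives the lemma. ∎

### B. Proof of Lemma 12

First let $a$ and $a'$ be laws of the $\mathcal A$ and $\mathcal B$ parts of one column. Draw a column from $\pi$. Pass its two parts through the channels given by maximal couplings of $\pi_{\mathcal A}$ with $a$, and of $\pi_{\mathcal B}$ with $a'$. The result is a coupling $\gamma$ of $a$ and $a'$ with

$$\|\gamma-\pi\|\le\|a-\pi_{\mathcal A}\|+\|a'-\pi_{\mathcal B}\|.$$

By (1),

$$D(\gamma\|\pi)\le C\,[\,D(a\|\pi_{\mathcal A})+D(a'\|\pi_{\mathcal B})\,],\qquad C=8/\min_x\pi(x).$$

For $t$ columns, generate them in order. Given the past, apply this construction to the next-column law under $\nu_{\mathcal A}$ given the $\mathcal A$ past, and the next-column law under $\nu_{\mathcal B}$ given the $\mathcal B$ past. The two sequences then have laws $\nu_{\mathcal A}$ and $\nu_{\mathcal B}$. Summing the one-column bounds by the chain rule proves the lemma. ∎
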